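# Beyond true or false: The number of average meta-predictions needed to identify the correct answer

Claude

*Autonomous unpublished manuscript*

The Surprisingly Confident algorithm of Wilkening et al. (2022) answers a true-or-false question from two crowd averages: the mean forecast and the mean prediction of that forecast. We determine how far this guarantee extends to questions with $K$ answers when the analyst may iterate the meta-prediction and observe $L$ averages. Forecasters are Bayesian, share a prior that the analyst does not know, and draw conditionally independent signals from a full-rank information service. We show that $L=K$ averages are necessary and sufficient to identify the answer in every such problem. For $K\ge3$, identification in almost every problem is possible if and only if $L(L-1)/2\ge K$. Below this threshold, there is an open set of data that leaves at least $\max\{2,K-2L+1\}$ answers possible. Both lower bounds extend to algorithms that see every individual response to these questions, if the algorithms must tolerate small unbiased errors that may be correlated across a forecaster's responses.

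*Key words:* meta-predictions, wisdom of crowds, higher-order beliefs, identification, lower bounds

## 1. Introduction

A large crowd can hold enough information to settle a question and still favour the wrong answer. Forecasts mix private evidence with a prior, and an analyst who does not know the prior cannot separate the two. Prelec et al. (2017) showed that predictions about other people's responses can resolve this difficulty.

Wilkening, Martinie and Howe (WMH, 2022) gave a particularly economical method. Their Surprisingly Confident (SC) algorithm declares a statement true when the mean probability forecast exceeds the mean meta-prediction of that forecast. In a large crowd it is correct whatever the prior (their Lemma 4). Because it uses only averages, it is also unaffected by unbiased reporting errors, however these are correlated within a respondent.

This guarantee covers two answers. General solutions for more answers use richer data. Chen et al. (2026) pair each forecast with the same person's meta-prediction and, under a rank condition, solve for the average forecast in every state. They allow errors in meta-predictions that are independent of correctly formed first-order beliefs, and they use instruments when reported beliefs may be endogenous. Prelec and McCoy (2022) and Libgober (2023) use each type's beliefs about the distribution of types. These papers leave open whether averages alone could suffice.

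We answer this question for the natural continuation of the SC survey. Forecasters report a probability distribution over $K$ answers, predict the average report, predict the average prediction, and so on for $L$ orders.

Our first result is that exactly $K$ averages are needed to be correct in every full-rank problem. In particular, no function of the two SC averages handles all three-answer problems. We match the lower bound with an explicit rule that reduces to the SC algorithm when $K=2$.

Our second result asks how much is saved by ignoring a null set of problems. For $K\ge3$, the requirement becomes exactly
$$L^*(K)=\left\lceil \frac{1+\sqrt{1+8K}}{2}\right\rceil ,$$
which is about $\sqrt{2K}$. The transition is abrupt. With 100 answers, 15 averages almost always identify the truth, while 14 leave 73 answers possible on an open set of data.

Our third result shows that an analyst who wants the SC algorithm's tolerance of errors cannot lower these thresholds by using individual responses. In the problems we construct, small unbiased errors can erase everything except the averages.

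To our knowledge, these are the first such thresholds for averaged meta-predictions. The representation of iterated expectations by a Markov chain goes back to Samet (1998), and the transition matrix we use appears in Chen et al. (2026) and Libgober (2023). Those two papers recover the matrix from the data. Our analyst sees only a short trajectory of the chain and must find its starting point.

Section 2 presents the model and results, and Section 3 discusses their scope. Proofs are in the Appendix.

## 2. Theory

A question has answers $1,\dots,K$, with $K\ge2$. The correct answer, or state, is $o$. A **decision problem** consists of a common prior $p$ with positive entries and an information service $Q$. This is a $K\times m$ matrix in which $Q_{ks}$ is the probability of signal $s$ in state $k$. The $N$ forecasters know $(p,Q)$ and draw signals independently given the state. The analyst knows neither $p$ nor $Q$. A crowd of randomly drawn experts and novices fits this model, since a forecaster's type can be included in the signal.

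Signal $s$ has probability $q_s=\sum_kp_kQ_{ks}$, which we take to be positive. It leads to the posterior $P(s)$ with coordinates $p_kQ_{ks}/q_s$. Probability vectors are rows, $e_k$ is the point mass on $k$, and $\mathbf 1$ is a column of ones.

**Definition 1.** A decision problem has **full rank** if $Q$ has rank $K$.

For $K=2$, this says only that signals are informative. In general it is the rank condition of Chen et al. (2026, Assumption 3). Merely requiring distinct rows would not be enough. With a uniform prior and rows $(\frac12,\frac12)$, $(\frac14,\frac34)$ and $(\frac34,\frac14)$, the averages of all orders are uniform in the first state, however the answers are labelled.

### 2.1. Iterated meta-predictions

Let $A$ be the $K\times K$ matrix whose $k$th row is $\sum_sQ_{ks}P(s)$, the mean forecast in state $k$. The first-order report is $M^1(s)=P(s)$. The report $M^{j+1}(s)$ is the forecaster's expectation of the others' average report of order $j$. By induction, $M^j(s)=P(s)A^{j-1}$, and its mean in state $o$ is
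$$v_j=e_oA^j.$$
We say that the problem **generates the profile** $v=(v_1,\dots,v_L)$ in state $o$. The SC algorithm uses $v_1$ and $v_2$. We write $v_0=e_o$, which is not observed, and $D=\operatorname{diag}(p)$.

**Definition 2.** A list of $L$ probability vectors is **compatible** with answer $c$ if some full-rank problem generates it in state $c$.

**Lemma 1.** *In a full-rank problem, $J:=DA$ is symmetric and positive definite, and every diagonal entry of $A^{-1}$ is at least $1$.*

### 2.2. Identification in every problem

**Example 1.** Let $p=(12,9,32)/53$ and
$$Q=\begin{bmatrix}1/2&1/2&0\\0&1&0\\3/4&0&1/4\end{bmatrix},\qquad\text{so that}\qquad A=\begin{bmatrix}.30&.30&.40\\.40&.60&0\\.15&0&.85\end{bmatrix}.$$
In state 1, the two SC averages are $v_1=(.3,.3,.4)$ and $v_2=(.27,.27,.46)$. Exchanging the labels 1 and 2 gives a full-rank problem with the same averages in which answer 2 is correct.

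Further averages remove the ambiguity. Let $V$ be the square matrix with rows $v_1,\dots,v_K$, and let $V^-$ have rows $0,v_1,\dots,v_{K-1}$. When $V$ is invertible, define the **score** of answer $k$ as
$$Z_k:=-(V^{-1}V^-)_{kk}.$$

**Proposition 1.** *(i) In every full-rank problem, the profile of length $K$ determines the correct answer. If $V$ is invertible, then $Z_o\ge K-1$ and $Z_k\le-1$ for all $k\ne o$.*

*(ii) For $1\le L<K$, some profile of length $L$ is compatible with $K-L+1$ answers.*

The matrix $V^{-1}V^-$ undoes one round of prediction, except that it sends $v_1$ to zero rather than to $e_o$. It therefore agrees with $A^{-1}$ outside column $o$. Since its trace is zero, the exceptional column is the one with a negative diagonal entry. When $V$ is singular, the proof gives a direct formula for $e_o$.

In Example 1, $v_3=(.258,.243,.499)$ and the scores are $(17,-13,-4)$. For a true-or-false question with mean forecast $\bar P$ and mean meta-prediction $\bar M\neq\bar P$, the score of "true" is
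$$\frac{\bar P(1-\bar P)}{\bar P-\bar M}.$$
Choosing the answer with a positive score is then the SC algorithm.

The rule needs only that $A$ has an inverse with positive diagonal. It thus also applies to miscalibrated forecasters whose meta-predictions are fully adaptive in the sense of WMH, provided their matrix of mean confidences has this property. For $K=2$, the property says that mean confidence is higher when the statement is true, which is the condition behind their Proposition 5.

### 2.3. Identification in almost every problem

A common prior imposes $n:=\binom L2$ identities on a profile. For $z=(z_0,\dots,z_L)$, let
$$\psi(z):=\big(z_iz_{j+1}-z_{i+1}z_j\big)_{0\le i<j\le L-1}\in\mathbb R^n.$$
For each answer $c$, let $H_c(v)$ be the $n\times K$ matrix whose $k$th column is
$$\psi\big(\mathbb I_{\{k=c\}},v_1(k),\dots,v_L(k)\big).$$
The analyst can compute all of these matrices.

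**Lemma 2.** *If a problem with prior $p$ generates $v$ in state $o$, then $H_o(v)\pi=0$, where $\pi$ is the column with entries $1/p_k$.*

Below, "almost every" refers to Lebesgue measure on the problems $(p,Q)$ with a fixed number of signals. "Open" refers to the space of all lists of $L$ probability vectors.

**Proposition 2.** *Let $K\ge3$, $m\ge K$ and $L\ge1$.*

*(i) If $\binom L2\ge K$, then in almost every problem with $m$ signals, and in every state, the correct answer is the only $c$ for which $H_c(v)$ has a nonzero null vector.*

*(ii) If $\binom L2<K$, there are a set $C$ of at least $\max\{2,K-2L+1\}$ answers and a nonempty open set of profiles, each compatible with every answer in $C$. Every function of the profile is wrong, in some state, on a non-null set of problems with $m$ signals.*

The threshold compares $n$ homogeneous equations with $K$ unknowns. When $n\ge K$, a wrong answer generically admits no prior. When $n<K$, every answer admits a nonzero solution. The work lies in making many of these solutions correspond to actual decision problems at the same time. This cannot be done for $K=L=2$, so the SC algorithm is the only exception to the count.

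| Number of answers | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Averages needed for every full-rank problem | 3 | 4 | 5 | 10 | 100 |
| Averages needed for almost every problem | 3 | 4 | 4 | 5 | 15 |

### 2.4. Algorithms that use noisy individual reports

**Definition 3.** Reporting errors are **unbiased** if each forecaster submits $L$ random probability vectors whose joint distribution depends only on her Bayesian reports $(M^1,\dots,M^L)$ and has these reports as its mean. The draws are independent across forecasters.

**Proposition 3.** *(i) Under any unbiased errors, sample versions of the rules in Propositions 1(i) and 2(i) are almost surely correct for all large $N$, in the problems covered by those statements.*

*(ii) Fix $\varepsilon\in(0,1)$. In each of Propositions 1(ii) and 2(ii), the problems can be chosen together with a single specification of unbiased errors, of size at most $\varepsilon$ in each coordinate, so that the distribution of all submitted reports depends only on the profile. Hence, if $C$ is the set of compatible answers constructed there, every algorithm is correct with probability at most $1/|C|$ in one of the constructed problems and states, whatever $N$ is.*

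The errors in part (ii) are correlated across a forecaster's responses. They are small in absolute terms but large relative to the dispersion of beliefs. The result therefore does not conflict with Chen et al. (2026), who place more structure on the errors.

## 3. Conclusion

The SC algorithm obtains a prior-free and error-tolerant guarantee from two averages. In full-rank problems with $K\ge3$ answers, the same guarantee costs exactly $K$ orders of reports, or $L^*(K)$ if a null set of problems may be ignored. A four-option question needs four orders under either standard.

These results concern identification. The matrices involved can be badly conditioned, and we give no bound on the crowd size that our rules require. The lower bounds apply to iterated predictions of the mean forecast and do not cover other survey questions. Since high-order predictions are demanding, the bounds give a reason to ask different questions, or to model reporting errors explicitly, when there are more than two answers.

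## Appendix: Proofs

We prove Lemmas 1 and 2, then four auxiliary lemmas, and then the propositions. Three tools are borrowed. Lemma 2 is a form of the classical Hankel structure of Krylov inner products (Golub and Meurant 2010). Lemma 3 is closely related to the description of the interior of the completely positive cone by Dür and Still (2008). Lemma 6 uses the standard symmetric solution of a linear matrix equation (Khatri and Mitra 1976). We verify what we need in each case.

### Lemmas 1–6

**Proof of Lemma 1:** Let $B$ be the $K\times m$ matrix with columns $\sqrt{q_s}\,P(s)^\top$. It has the same rank as $Q$, and Bayes' rule gives
$$J=\sum_sq_sP(s)^\top P(s)=BB^\top.$$
Thus $J$ is always symmetric, and it is positive definite under full rank. The same holds for
$$S:=D^{-1/2}JD^{-1/2}=D^{1/2}AD^{-1/2}.$$
As $S$ is similar to a stochastic matrix, its eigenvalues lie in $(0,1]$. Hence $(A^{-1})_{kk}=(S^{-1})_{kk}\ge1$. ∎

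**Proof of Lemma 2:** Since $v_{j+1}=v_jD^{-1}J$, we have $v_iD^{-1}v_{j+1}^\top=v_iD^{-1}JD^{-1}v_j^\top$. This is symmetric in $i$ and $j$, which gives row $(i,j)$ of $H_o(v)\pi=0$. ∎

Every positive matrix $B$ with $\|B^\top\mathbf 1\|=1$ arises from a decision problem. Its normalised columns are the posteriors, its squared column sums are the $q_s$, and $p^\top=BB^\top\mathbf 1$. The matrix $J$ determines both the prior and the profiles.

Fix $\eta\in(0,1)$. Call a problem **weak** if $|P_k(s)/p_k-1|<\eta$ for all $k$ and $s$. Call it **admissible** if it is weak, has full rank, and has as many signals as answers. Admissible problems form a nonempty open set, which contains those with a uniform prior and $Q=(1-t)\mathbf 1\mathbf 1^\top/K+tI$ for small $t>0$. We also allow the trivial problem with one answer.

**Lemma 3.** *Let $J_0$ come from a weak problem with at most $m$ signals, where $m\ge K$. Every positive definite $J$ sufficiently near $J_0$ with $\mathbf 1^\top J\mathbf 1=1$ comes from a weak full-rank problem with $m$ signals that depends smoothly on $J$.*

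**Proof:** Replacing a column $b$ by two copies of $b/\sqrt2$ duplicates a signal. We may therefore assume $J_0=B_0B_0^\top$, where $B_0$ is positive and has $m$ columns. The polar decomposition gives $B_0=J_0^{1/2}U$ with $UU^\top=I$. Take $B=J^{1/2}U$. It is smooth in positive definite $J$ and tends to $B_0$ as $J\to J_0$. Positivity and weakness are open conditions. ∎

We will transfer null sets from symmetric matrices to problems as follows. Almost every problem with $m\ge K$ signals has a positive $B$ of rank $K$, and $B\mapsto BB^\top$ is a submersion there. For entrywise positive $J$ of total mass one and $\rho>0$, the map $(J,\rho)\mapsto\rho S$ is a diffeomorphism onto the entrywise positive symmetric matrices. Its inverse reads off $\rho$ as the Perron root and $(\sqrt{p_k})_k$ as the unit Perron vector. Consequently:

> (T) If a null set of symmetric matrices is closed under positive scaling, then almost every problem has its matrix $S$ outside that set.

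For any symmetric $S$, put $y_j=e_oS^j$, and let $\Psi(S)$ have columns $\psi(0,y_1(k),\dots,y_L(k))$. Let $H_\varnothing(v)$ be the same matrix formed from $v$. When $S$ comes from a problem,
$$y_j(k)=\sqrt{p_o/p_k}\;v_j(k).\tag{1}$$
Replacing $S$ by $\rho S$ multiplies row $(i,j)$ of $\Psi(S)$ by $\rho^{i+j+1}$, so it does not change the rank.

**Lemma 4.** *Let $K,L\ge2$. For almost every symmetric $S$, the vectors $y_0,\dots,y_{K-1}$ are independent and $\Psi(S)$ has rank $\min\{K,n\}$. For almost every problem with $m\ge K$ signals, the same holds for $v_0,\dots,v_{K-1}$ and $H_\varnothing(v)$.*

**Proof:** The second claim follows from the first by (1) and (T). Each property in the first claim says that some polynomial in $S$ is nonzero, so one example of each suffices. For independence, take the adjacency matrix of a path with endpoint $o$.

For the rank we use induction on $K$. Note that increasing $L$ only adds rows. For $K=2$, let $S$ exchange the two coordinates. With $L=3$, the columns are $(0,0,-1)^\top$ and $(-1,0,1)^\top$. With $L=2$, only the first row remains. The claim holds in both cases.

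Now pass from $K$ to $K+1$. If $n\le K$, append a zero row and column to an example for $K$. Otherwise we may take the least $L$ with $n\ge K+1$, and this $L$ is at most $K+1$. Choose $S$ of size $K$ with both properties, and set
$$S_t=\begin{bmatrix}S&tb\\tb^\top&\mu\end{bmatrix}.$$
Then $e_oS_t^j=(y_j,\,tw_j)+O(t^2)$, where $w_0=0$ and $w_{j+1}=\mu w_j+y_jb$.

The attainable vectors $w=(w_1,\dots,w_L)$ are dense in $\mathbb R^L$. If $L\le K$, all are attainable with $\mu=0$. If $L=K+1$, write $y_K=\sum_{i<K}\gamma_iy_i$. A suitable $b$ exists exactly when
$$w_{K+1}-\mu w_K=\sum_{i<K}\gamma_i(w_{i+1}-\mu w_i),$$
and this can be solved for $\mu$ whenever $w_K\ne\sum_{i<K}\gamma_iw_i$.

The $n$ coordinates of $\psi(0,w)$ are linearly independent polynomials. Indeed, in a nontrivial combination, take a coordinate $(i,j)$ that occurs with $i$ maximal. Its monomial $w_{i+1}w_j$ cannot cancel. Since $K<n$, some attainable $w$ therefore has $\psi(0,w)$ outside the column space of $\Psi(S)$. Dividing the last column of $\Psi(S_t)$ by $t^2$ and letting $t\to0$ shows that its rank is $K+1$ for small $t\ne0$. ∎

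Say that a problem generates $v$ **regularly** in state $c$ if it is admissible, generates $v$ in that state, and $e_c,v_1,\dots,v_{L-1},p$ are independent. We will use the following fact about full-rank problems:
$$v_0,\dots,v_d\text{ independent}\ \Longrightarrow\ v_1,\dots,v_d,p\text{ independent}.\tag{2}$$
To see this, suppose $p=\sum_{j=1}^d\alpha_jv_j$. Since $pA^{-1}=p$, we get $\sum_j\alpha_j(v_j-v_{j-1})=0$. Then every $\alpha_j$ is zero, which is impossible.

**Lemma 5.** *Let an admissible problem with prior $p'$ generate $v'$ in a state $*$, with $v'_0,\dots,v'_{L-1}$ independent. Replace $*$ by a set $C$ of $r\ge2$ answers. Let $T$ be the matrix such that $wT$ divides $w(*)$ equally over $C$ and keeps the other coordinates of $w$.*

*(a) There are profiles $v$ arbitrarily close to $v'T$ that, for every $c\in C$, are generated regularly in state $c$ by some problem.*

*(b) If $v'_0,\dots,v'_{L-1},p'$ are independent, one can take $v=v'T$, with prior $p'T$ for every $c$.*

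**Proof:** Fix $o\in C$. It suffices to generate regularly, in state $o$, a profile that is constant on $C$. Permuting the labels in $C$ then handles every $c$.

Let $B'$ and $J'$ be the matrices of the given problem. The matrix $T^\top B'$ defines a weak problem with $J_0=T^\top J'T$, prior $p'T$, and profile $v'T$ in state $o$. Write $D_0=\operatorname{diag}(p'T)$. The vectors $e_o,v'_1T,\dots,v'_{L-1}T,p'T$ are independent, by (2) and because only $e_o$ is nonconstant on $C$. This independence persists under small perturbations. The kernel $W$ of $J_0$ consists of the vectors supported on $C$ with sum zero, and $W^\perp$ consists of the vectors constant on $C$.

(a) Let $x_1,\dots,x_{r-1}$ be an orthonormal basis of $W$. For $z_a\in W^\perp$, set
$$J(t,z)=J_0+\sum_a\big(t\,x_ax_a^\top+x_az_a^\top+z_ax_a^\top\big).$$
Its entries sum to one. Define $D$ from its row sums, and put $v_j=e_o(D^{-1}J)^j$. The profile is constant on $C$ exactly when
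$$v_jx_a=v_{j-1}D^{-1}(tx_a+z_a)=0\qquad(1\le j\le L,\ 1\le a<r).$$
These equations hold at $(t,z)=(0,0)$. Their derivative in $z_a$ there is $z_a\mapsto(v'_{j-1}\zeta_a)_{j\le L}$, where $\zeta_a$ is $D_0^{-1}z_a$ viewed as a function on the original answers. Since $\zeta_a$ is arbitrary and $v'_0,\dots,v'_{L-1}$ are independent, the derivative is onto.

The implicit function theorem gives a solution $z(t)=O(t)$. The block of $J(t,z(t))$ on $W^\perp$ is that of $J_0$, which is positive definite, and its Schur complement is $tI-O(t^2)$. So $J(t,z(t))$ is positive definite for small $t>0$, and Lemma 3 applies.

(b) Put $v=v'T$ and $v_0=e_o$. Let $F$ be the span of $\mathbf 1$ and the columns $D_0^{-1}v_j^\top$ for $0\le j<L$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. Since $\Pi$ vanishes on $F$, the matrix $J_0+t\Pi$ has the same prior and the same profile in state $o$ as $J_0$.

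If $x\in F\cap W$, then $x^\top D_0$ is a combination of $v_0,\dots,v_{L-1},p'T$ that is supported on $C$ and sums to zero. Merging $C$ gives a vanishing combination of $v'_0,\dots,v'_{L-1},p'$, so $x=0$. Thus $J_0+t\Pi$ is positive definite for $t>0$, and Lemma 3 applies for small $t$. ∎

**Lemma 6.** *Let a problem with matrix $J$ and reciprocal prior $\pi$ generate $v$ regularly in state $c$.*

*(a) If $\tilde v$ is a list of probability vectors, $(\tilde v,\tilde\pi)$ is sufficiently near $(v,\pi)$, and $H_c(\tilde v)\tilde\pi=0$, then $\tilde v$ is generated regularly in state $c$.*

*(b) If $H_c(v)$ has rank $n$, then every $\tilde v$ near $v$ is generated in state $c$ by an admissible problem that depends smoothly on $\tilde v$.*

**Proof:** (a) Rescale $\tilde\pi$ so that its reciprocals form a probability vector $\tilde p$. Put $\tilde D=\operatorname{diag}(\tilde p)$, $\tilde v_0=e_c$, and
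$$X=[\tilde D^{-1}\tilde v_0^\top,\dots,\tilde D^{-1}\tilde v_{L-1}^\top,\mathbf 1],\qquad Y=[\tilde v_1^\top,\dots,\tilde v_L^\top,\tilde p^\top].$$
By regularity, $X$ has full column rank. The matrix $X^\top Y$ is symmetric, because its last row and column consist of ones and the remaining symmetry conditions are $H_c(\tilde v)\tilde\pi=0$. With $E=Y-JX$ and $X^+=(X^\top X)^{-1}X^\top$, define
$$\tilde J=J+EX^++(EX^+)^\top-(X^+)^\top(X^\top E)X^+.$$
As $X^\top E$ is symmetric, $\tilde J$ is symmetric and $\tilde JX=Y$. This last equation says that $\tilde J$ has prior $\tilde p$ and profile $\tilde v$ in state $c$. Since $E=0$ at $(v,\pi)$, the matrix $\tilde J$ is near $J$, and Lemma 3 applies.

(b) The rank remains $n$ near $v$. The orthogonal projection $\tilde\pi$ of $\pi$ onto $\ker H_c(\tilde v)$ is therefore smooth in $\tilde v$. Apply the construction in (a). ∎

### Propositions 1–3

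**Proof of Proposition 1:** (i) Suppose $V$ is invertible. The rows of $VA^{-1}$ are $e_o,v_1,\dots,v_{K-1}$, so $VA^{-1}$ and $V^-$ agree outside column $o$. The same is then true of $A^{-1}$ and $V^{-1}V^-$. Lemma 1 gives $Z_k\le-1$ for $k\ne o$. Also $V^-=RV$ for a strictly lower triangular $R$, so $V^{-1}V^-$ has trace zero. Hence $Z_o\ge K-1$.

Suppose $V$ is singular. Let $d<K$ be maximal with $v_1,\dots,v_d$ independent, and write $v_{d+1}=\sum_{j=1}^d\alpha_jv_j$. Multiplying by $A^{-1}$ gives
$$\alpha_1e_o=v_d-\sum_{j=2}^d\alpha_jv_{j-1}.\tag{3}$$
The right side is observed and is nonzero by independence. Its only nonzero coordinate is $o$.

(ii) By Lemma 4, some admissible problem with $L$ answers has $v'_0,\dots,v'_{L-1}$ independent. For $L=1$, use the trivial problem. Apply Lemma 5(a) with $r=K-L+1$. ∎

**Proof of Proposition 2(i):** By Lemma 2, it suffices to fix $c\ne o$ and show that $H_c(v)$ almost always has rank $K$. By (1), multiplying its $k$th column by $p_o/p_k$ gives
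$$\psi\big(\kappa\,\mathbb I_{\{k=c\}},y_1(k),\dots,y_L(k)\big),\qquad\kappa=\phi_o/\phi_c,$$
where $\phi$ is the Perron vector of $S$. The rank of this matrix is unchanged by scaling $S$.

By Lemma 4, some $K\times K$ minor $a(S)$ of $\Psi(S)$ is a nonzero polynomial. Since $\psi$ is affine in its first argument, the corresponding minor here is $a(S)+\kappa b(S)$ for a polynomial $b$. By (T), it is enough to show that for almost every $S$, no eigenvector $\phi$ satisfies $a(S)\phi_c+b(S)\phi_o=0$.

Write $S=U\Lambda U^\top$ with $U\in SO(K)$ and $\Lambda$ diagonal. The functions
$$f_i(U,\Lambda)=a(S)U_{ci}+b(S)U_{oi}$$
are analytic on the connected manifold $SO(K)\times\mathbb R^K$. Since $\sum_if_i^2=a^2+b^2$, one of them is not identically zero. Permuting the eigenpairs, with a sign change if needed, shows that none is identically zero. Their zero sets are therefore null. So are the images of these sets under $(U,\Lambda)\mapsto S$, a smooth map between manifolds of equal dimension. ∎

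**Proof of Proposition 2(ii):** We construct a set $C$ and a profile $v$ with the following property:

> (P) For every $c\in C$, some problem generates $v$ regularly in state $c$, and $H_c(v)$ has rank $n$.

This suffices. Lemma 6(b) gives an open set $O$ of profiles compatible with all of $C$. For any function $f$ of the profile, the sets $\{v\in O:f(v)\ne c\}$, $c\in C$, cover $O$, so one of them is not null. After shrinking $O$ at the outset, Lemmas 3 and 6(b) give a smooth right inverse on $O$ for the map from $m$-signal problems to profiles in state $c$. That map is thus a submersion along the image of the right inverse. By Fubini's theorem, the preimage of a non-null subset of $O$ is not null.

*Case 1: $n\le2L$.* Let $K'=\max\{L,n\}$. Then $K'<K$, because $K\ge3$ and $L\le n$ whenever $L\ge3$. By Lemma 4, some admissible problem with $K'$ answers has $v'_0,\dots,v'_{L-1}$ independent and $H_\varnothing(v')$ of rank $n$. For $L=1$, use the trivial problem.

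Apply Lemma 5(a) with $r=K-K'+1\ge\max\{2,K-2L+1\}$. For each $c\in C$, the matrix $H_c(v'T)$ contains a positive multiple of every column of $H_\varnothing(v')$. For the column of $*$, use a member of $C$ other than $c$. So $H_c$ has rank $n$ at $v'T$ and nearby, which gives (P).

*Case 2: $n>2L$.* Here $L\ge6$ and $K\ge2L+2$. We introduce $L-1$ auxiliary answers whose prior probabilities can be adjusted separately for each $c$.

*Step 1: auxiliary answers with geometric averages.* By Lemma 4, take an admissible problem with $L+1$ answers and a state $*$ in which $v_0,\dots,v_L$ are independent. By (2) and multiplication by $A^{-1}$, the vectors $v_0,\dots,v_{L-1},p$ are also independent. Duplicate signals until $B$ has $2L$ columns.

The linear map
$$\ell(w)=(v_{j-1}D^{-1}Bw)_{j=1}^L$$
is onto $\mathbb R^L$, vanishes on $\ker B$, and sends $\bar w=B^\top\mathbf 1$ to a vector of ones. Choose distinct $\lambda_1,\dots,\lambda_{L-1}$ near $1$, and vectors $w_g$ near $\bar w$ with $\ell(w_g)=(\lambda_g^j)_{j=1}^L$. Since $\dim\ker B=L-1$, we can add small elements of $\ker B$ to the $w_g$ so that they form a basis together with the rows of $B$.

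Append the rows $tw_g^\top$ to $B$ and normalise. After cancelling the factor $t$ in the new rows, the resulting transition matrix is smooth in $(t,w)$ through $t=0$, and its new columns are $O(t)$. Let $v'$ be the new profile in state $*$. Then $v'_j(g)/t$ extends smoothly to $t=0$, where it equals $\ell(w_g)_j$. By the implicit function theorem, an $O(t)$ adjustment of the $w_g$ gives
$$v'_j(g)=t\lambda_g^j\qquad(1\le j\le L,\ 1\le g\le L-1).\tag{4}$$

As $t\to0$, the posterior-to-prior ratio of answer $g$ at signal $s$ tends to $w_g(s)/(\bar w(s)\,\bar w^\top w_g)$, which is near $1$. The ratios for the old answers tend to their old values. Fix $t>0$ small. We then have an admissible problem with $2L$ answers in which $v'_0,\dots,v'_{L-1},p'$ are independent, and $v'_1,\dots,v'_L$ are independent when restricted to the old answers.

*Step 2: splitting.* Apply Lemma 5(b) with $r=K-2L+1$. From now on, $v$ denotes the resulting profile on $K$ answers. It is generated regularly in each state of $C$, always with the same prior $p$.

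Call the $h=K-L+1$ non-auxiliary answers *ordinary*. Call row $(i,j)$ of $H_c$ *upper* if $i=0$ and *lower* otherwise. The $n_0=\binom{L-1}2$ lower rows do not depend on $c$. Since $K>n$, we have $h-1\ge n_0$, and since $K\ge2L+2$, we have $h-1\ge L$.

By (4), auxiliary column $g$ vanishes in the lower rows and equals $-t^2\lambda_g^{j+1}$ in row $(0,j)$. The auxiliary columns thus form an invertible scaled Vandermonde block in the $L-1$ upper rows. It follows that $H_c$ has rank $n$ whenever its lower rows have rank $n_0$.

*Step 3: making the lower rows independent.* Let $Y$ be the $L\times h$ matrix with entries $v_j(k)/\sqrt{p_k}$ for ordinary $k$. Its rows are independent. The lower identities of Lemma 2 say that $YY^\top$ is a Hankel matrix, meaning that its entries depend only on the sum of the indices.

Let $\mathcal Y$ be the set of $L\times h$ matrices whose Gram matrix is positive definite and Hankel. Its members are the products $\Gamma^{1/2}U$, where $\Gamma$ lies in the convex set of positive definite Hankel matrices and $U$ has orthonormal rows. Since $h>L$, the set $\mathcal Y$ is a connected analytic manifold. Call a member *good* if the lower rows formed from its columns have rank $n_0$.

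A good member exists. Apply Lemma 4 with $h-1$ answers and $L-1$ orders, and form the matrix with rows $y_0,\dots,y_{L-1}$. Its Gram matrix has entries $(S^{i+j})_{oo}$, so it is Hankel, and it is positive definite. Replace column $o$, which has the form $(1,u)$, by the two columns $(\sqrt2,u/\sqrt2)$ and $(0,u/\sqrt2)$. The Gram matrix changes only by an increase in its first diagonal entry, so the new matrix lies in $\mathcal Y$. Applying $\psi$ of order $L-1$ to its columns gives, among others, a positive multiple of each column of $\Psi(S)$. The rank is therefore $n_0$.

By analyticity, good members are dense in $\mathcal Y$. Choose a good $\tilde Y$ near $Y$.

*Step 4: returning to decision problems.* As $Y$ has full row rank, there is a vector $\phi$ near $(\sqrt{p_k})_{k\text{ ordinary}}$ such that
$$\sum_k\tilde Y_{jk}\phi_k=1-\sum_gv_j(g)\qquad(1\le j\le L).$$
For ordinary $k$, put $\tilde v_j(k)=\phi_k\tilde Y_{jk}$ and $\tilde\pi_k=\phi_k^{-2}$. Keep the auxiliary coordinates of $v$ and $\pi$. Then $\tilde v$ is a list of probability vectors, the lower rows have rank $n_0$, and the lower identities hold exactly.

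For each $c\in C$, the error in the upper identities tends to zero as $\tilde Y\to Y$. The Vandermonde block is fixed and invertible, so a small change in the auxiliary coordinates of $\tilde\pi$ removes this error without affecting the lower identities. By Lemma 6(a), $\tilde v$ is generated regularly in state $c$. By Step 2, $H_c(\tilde v)$ has rank $n$. Thus $\tilde v$ satisfies (P). ∎

**Proof of Proposition 3:** (i) Given the state, submitted reports are bounded, independent and identically distributed with mean $v$. By Hoeffding's inequality and the Borel–Cantelli lemma, their average $\hat v$ satisfies $\hat v-v=o(N^{-1/4})$ almost surely.

For Proposition 2(i), choose the $c$ that minimises $\min_{\|x\|=1}\|H_c(\hat v)x\|$. This quantity tends to zero only for the correct answer.

For Proposition 1(i), let $\hat d$ be the largest $d\le K$ for which the matrix with rows $\hat v_1,\dots,\hat v_d$ has smallest singular value above $N^{-1/4}$. Eventually $\hat d$ is the largest $d\le K$ with $v_1,\dots,v_d$ independent. If $\hat d=K$, choose the highest sample score. Otherwise, estimate the $\alpha_j$ by least squares and choose the coordinate of largest absolute value on the right side of (3). By continuity, the choice is eventually correct.

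(ii) Choose $\eta$ so small that $\theta:=(1-\eta)/(1+\eta)>1-\varepsilon/L$, and carry out the constructions above. Every report $M^j(s)$ and every $v_j$ is an average of posteriors. In a weak problem, it follows that $M^j(s)\ge\theta v_j$ coordinatewise. Fix one constructed profile $v^\circ$. In the case of Proposition 2(ii), shrink $O$ around $v^\circ$. We may then assume that $M^j(s)\ge(1-\varepsilon/L)v_j^\circ$ in all of the problems.

It follows that
$$\xi_j:=v_j^\circ+(M^j-v_j^\circ)/\varepsilon$$
is a probability vector with $\xi_j\ge(1-1/L)v_j^\circ$. Let each forecaster draw answers $(k_1,\dots,k_L)$ with probability
$$\Big(\prod_{j=1}^Lv_j^\circ(k_j)\Big)\Big[1+\sum_{j=1}^L\Big(\frac{\xi_j(k_j)}{v_j^\circ(k_j)}-1\Big)\Big].\tag{5}$$
These numbers are nonnegative and sum to one, and the marginal distribution of $k_j$ is $\xi_j$. At order $j$ she submits $(1-\varepsilon)v_j^\circ+\varepsilon e_{k_j}$. Her error is $\varepsilon(e_{k_j}-\xi_j)$, which has mean zero and is at most $\varepsilon$ in each coordinate.

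Expression (5) is affine in $(M^1,\dots,M^L)$, so its average over signals depends only on the profile. Forecasters are independent given the state, so the same holds for the distribution of all $N$ submissions. An algorithm therefore has the same output distribution in the $|C|$ problems and states that share a profile. It selects some $c\in C$ with probability at most $1/|C|$. ∎
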